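# Optimal Evaluation Complexity of Variational-Like Inequalities with Additive Monotone Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained variational-like inequalities under the η-cocoercivity and η-monotonicity conditions of Ansari and Yao. The kernel η is additive, monotone, Lipschitz continuous, and available only through its values. For ill-conditioned problems at high accuracy, we determine up to absolute constants how many evaluations of the maps and of η a dimension-independent method needs. The second number is the first multiplied by the cost of inverting the kernel, unless the maps are evaluated exponentially more often. In particular, the total cost can be cubic in the condition number. For an η-cocoercive map that has a zero, and a merely monotone kernel, residual ε costs $\Theta(\varepsilon^{-4})$ evaluations. The lower bounds hold for randomized methods and affine data, and are attained by deterministic schemes for nonlinear data.

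**Key Words.** Variational-like inequalities, η-cocoercive maps, auxiliary problem principle, lower complexity bounds.

## 1. Introduction

Let $K$ be a convex subset of a real Hilbert space $H$, and let $T,A:K\to H$, $\eta:K\times K\to H$, and $f:K\to\mathbb R$ be given. Write $F=T-A$. The mixed variational-like inequality problem asks for $x^*\in K$ such that

$$\langle F(x^*),\eta(y,x^*)\rangle+f(y)-f(x^*)\ge0,\qquad\text{for all }y\in K.\tag{1}$$

Ansari and Yao (Ref. 1) introduced η-cocoercivity and extended to (1) the auxiliary problem schemes of Cohen (Ref. 2) and Zhu and Marcotte (Ref. 3); see also Ref. 4. Their kernel is additive, so that $\eta(x,y)=g(x)-g(y)$ for some map $g$. Strongly monotone kernels are standard in the related theory of η-proximal maps (Ref. 5).

When $g$ is invertible, (1) becomes a classical problem in the variable $u=g(x)$, but each step in that variable requires an auxiliary equation $g(x)=v$ to be solved. Methods with inexact inner solves of a similar kind were given by He (Ref. 6) and D'Orazio et al. (Ref. 7). Qu, Wu, and Chaffey (Ref. 8) treat compositions whose factors are accessible separately. For sums of operators, sliding methods keep the inner and outer costs from multiplying (Ref. 9), and one may hope for the same here.

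The closest lower bounds known to us concern $\eta(x,y)=x-y$; see Nemirovsky (Ref. 10), Azizian et al. (Ref. 11), and Park and Ryu (Ref. 12). For that kernel, the optimal cost is linear in the condition number, and residual ε for a cocoercive map costs $\Theta(1/\varepsilon)$ evaluations.

We show that, for additive monotone kernels, the inner and outer costs must multiply, even when $K=H$, $f=0$, and all data are affine. We also give matching schemes for $K=H$ and $f=0$. Monotonicity of the kernel takes the place of the η-strongly convex function assumed in Ref. 1; see Remark 3.1.

The reduction to polynomial approximation follows Refs. 10–11, and the use of random rotations follows Refs. 13–14. The new ingredient is the construction of the rational functions in Lemma 2.1. The schemes combine the method of Popov (Ref. 15), relative errors as in Ref. 16, and the recursive regularization of Allen-Zhu (Ref. 17).

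## 2. Preliminaries

From now on, $K=H$ and $f=0$. The letters $c,C$ denote positive absolute constants. We assume that, for all $x,y,z\in H$,

$$\eta(x,y)=\eta(x,z)+\eta(z,y),\quad \|\eta(x,y)\|\le\lambda\|x-y\|,\quad \langle\eta(x,y),x-y\rangle\ge\delta\|x-y\|^2.\tag{2}$$

The conditions on $T$ and $A$ are those of Ref. 1:

$$\langle T(x)-T(y),\eta(x,y)\rangle\ge\alpha\|T(x)-T(y)\|^2,\tag{3}$$

$$\langle A(y)-A(x),\eta(x,y)\rangle\ge\xi\|x-y\|^2,\qquad\|A(x)-A(y)\|\le\beta\|x-y\|.\tag{4}$$

Here $\delta\ge0$ and the other constants are positive. Fix a starting point $x_0$ and put $g(x)=\eta(x,x_0)$. If $\delta>0$, then $g$ is strongly monotone and Lipschitz continuous, hence bijective, and (1) is equivalent to $F(x^*)=0$.

Given $R,\varepsilon>0$, set

$$\kappa=\lambda/\delta,\qquad a=\lambda^2/(\alpha\xi),\qquad b=\lambda\beta/\xi,\qquad Q=\lambda R/(\alpha\varepsilon).$$

We consider three classes of problems and attach two numbers $m,N$ to each.

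**(I)** Conditions (2)–(4) hold with $\delta>0$. The goal is $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$. We put

$$m=\min\{\kappa,b\},\qquad N=(a+bm)\log(1/\varepsilon),$$

and assume that $\varepsilon\le1/m$.

**(II)** Conditions (2)–(3) hold with $\delta>0$, $A=0$, and $T$ has a zero within distance $R$ of $x_0$. The goal is $\|T(\hat x)\|\le\varepsilon$. We put $m=\kappa$ and $N=Q$, and assume that $Q\ge\kappa$.

**(III)** The conditions and the goal are those of (II), but with $\delta=0$ and no assumption involving κ. We put $m=N=Q^2$.

An *$(n,k)$-method* knows $x_0$ and the constants. It evaluates the pair $(T,A)$ at most $n$ times and η at most $k$ times, at arbitrary adaptively chosen points, and returns $\hat x$. It may be randomized, and all other computation is free. It *solves* a class if it meets the goal with probability at least $2/3$ on every problem of the class, in every finite dimension.

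We now define the functions from which the hard problems are built. Fix an integer $q\ge2$. Let $\chi_p(z)=z/(z+p)$, and let $p_j=2^jq^2$ for $0\le j<q$. The *first pair*, with $P=q$, is

$$\tau=-\chi_1+4\chi_{-P},\qquad G=\frac1{100q}+\frac1{1+z}.$$

The *second pair*, with $P=p_{q-1}$, is

$$\tau=-\chi_1-\chi_q-\frac1q\sum_j\chi_{p_j}+4\chi_{-P},\qquad G=\frac1{100q}+\frac1{1+z}+\frac12\sum_j(\chi_{-p_j}-\chi_{p_j}).$$

All poles are real and simple. Let $\sigma(\cdot)$ denote the sum of the reciprocals of the positive poles. Then

$$\begin{aligned}&\sigma(\tau)=1/q,&&\sigma(G)=0,&&\text{for the first pair},\\&\sigma(\tau)=2^{1-q}/q^2,&&\sigma(G)\le2/q^2,&&\text{for the second pair}.\end{aligned}\tag{5}$$

**Lemma 2.1.** Let $(\tau,G)$ be either pair, and let $0\le\nu\le1/2$. At $z=i\omega$, with ω real and nonzero and $r=\omega^2/(1+\omega^2)$, we have:

(i) $|G|<6$, $\operatorname{Re}G=1/(100q)+1-r$, and $|\tau|\le7\sqrt r$;

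(ii) $\operatorname{Re}(\tau\bar G)\ge r/(200q)$;

(iii) $\operatorname{Re}((\nu+\tau)\bar G)>|\nu+\tau|^2/(10^4q)+\nu(1-r)$.

Moreover, if $\nu>0$, then $\nu+\tau$ has a zero $z_0\in(0,2\nu]$ with $2z_0|\tau'(z_0)|\ge\nu/14$.

**Proof.** By conjugation, we may take $\omega>0$. For $p\ge1$,

$$\chi_{\pm p}(i\omega)=r_p\pm is_p,\qquad r_p=\frac{\omega^2}{\omega^2+p^2}\le r,\qquad s_p=\frac{p\omega}{\omega^2+p^2},$$

and $|\chi_{\pm p}|^2=r_p$. Since $s_p\le\min\{p/\omega,\omega/p\}$, the sum $w=\sum_js_{p_j}$ is at most 4. The last term of the second $G$ equals $-iw$. This proves (i).

For (ii), write $\operatorname{Re}(\tau\bar G)=Y+\operatorname{Re}\tau/(100q)$. Direct calculation gives

$$\operatorname{Re}\frac{-\chi_p}{1-i\omega}=\frac{(p-1)r}{\omega^2+p^2},\qquad\operatorname{Re}\frac{\chi_{-p}}{1-i\omega}=\frac{(p+1)r}{\omega^2+p^2}.$$

For the first pair, therefore, $Y=4(q+1)r/(\omega^2+q^2)$. For the second pair, $-\operatorname{Im}\tau\ge s_q+w/q$, and so

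$$Y\ge\frac{(q-1)r}{\omega^2+q^2}+s_qw+\frac{w^2}q.\tag{6}$$

In both cases $Y\ge0$. We claim that $Y\ge r/(20q)$ for $\omega\le4P$. This is clear for the first pair. For the second, we use one term of (6) in each range:

- If $\omega\le q$, the first term is at least $r/(4q)$.
- If $q\le\omega\le q^2$, the second is at least $s_qs_{p_0}\ge(q/2\omega)(\omega/2q^2)=1/(4q)$.
- If $q^2\le\omega\le4P$, then $p_j\le\omega\le4p_j$ for some $j$. Hence $w\ge4/17$, and the third term is at least $1/(20q)$.

Since $\operatorname{Re}\tau\ge-3r$, the claim gives (ii) for $\omega\le4P$. For $\omega\ge4P$, we have $\operatorname{Re}\tau\ge-3+64/17>1/2$, which again gives (ii).

Part (iii) follows from (i), (ii), and $(\nu+7\sqrt r)^2\le50(\nu^2+r)$. It is strict because $2\nu>\nu^2$ when $\nu>0$, and $49r<50r$ when $\nu=0$.

Finally, on $[0,1]$ every term of τ vanishes at 0 and decreases, and we have $-7z\le\tau(z)\le-z/2$ and $\tau'(z)\le-1/4$. Thus $\nu+\tau$ has a zero $z_0\in[\nu/7,2\nu]$, and the last assertion follows. □

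We shall use the following known result.

**Lemma 2.2.** See Ref. 18. The mean of a bounded measurable $\mathbb R^s$-valued function on a probability space is a convex combination of finitely many of its values.

Below, $X$ is a space $L^2(\pi';\mathbb C)$, where $\pi'$ is a finitely supported probability measure on $i\mathbb R\setminus\{0\}$. We regard $X$ as a real Hilbert space. Functions act on $H=X\otimes\mathbb R^D$ by multiplication in the first factor. For an orthogonal map $U$ of $H$, put

$$\tau_U=U^{-1}\tau U,\qquad G_U=U^{-1}GU,\qquad x^*=R\,U^{-1}(1\otimes\mathbf e),$$

where $\mathbf e\in\mathbb R^D$ is a fixed unit vector.

**Lemma 2.3.** Fix either pair, integers $n,k\ge0$, and $0<\nu\le1/2$. Put $\Phi=\nu+\tau$ and

$$\theta=\exp\{-6\nu[(n+2)\sigma(\tau)+k\sigma(G)]\}.$$

There exist $\pi'$ and $D$ with the following property. Suppose that a randomized procedure is given $(\nu+\tau_U)x^*$, makes at most $n$ queries $x\mapsto(Ux,\tau_Ux)$ and at most $k$ queries $x\mapsto G_Ux$, and returns $\hat x$. Then, for some $U$, with probability at least $3/4$, the vector $y=U(\hat x-x^*)$ satisfies

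$$\|y\|\ge R\theta/2,\qquad\|\Phi y\|\ge\nu R\theta/28,\qquad\|(1+z)^{-1}y\|\ge R\theta/4.\tag{7}$$

**Proof.** *Polynomial Estimate.* Let $\mathcal P_{n,k}$ be the real span of the functions $\Phi\tau^iG^j$ with $0\le i\le n$ and $0\le j\le k$. Let π be the Poisson measure of the right half-plane at $z_0$. Define

$$B_\tau(z)=\prod_p\frac{p-z}{p+z},$$

where the product runs over the positive poles of τ, and define $B_G$ likewise. These poles are at least 2, and $z_0\le2\nu\le1$. Hence each factor is at least $e^{-3z_0/p}\ge e^{-6\nu/p}$ at $z_0$.

Let $\psi\in\mathcal P_{n,k}$, and let $Z$ be one of

$$1,\qquad\Phi(z)\frac{z+z_0}{z-z_0},\qquad\frac1{1+z}.$$

The rational function $Z(1-\psi)B_\tau^{n+2}B_G^k$ is bounded in the closed right half-plane. Its modulus on the imaginary axis is $|Z(1-\psi)|$, and $\psi(z_0)=0$. The Poisson formula and Lemma 2.1 give, in $L^2(\pi)$,

$$\|1-\psi\|\ge\theta,\qquad\|\Phi(1-\psi)\|\ge\nu\theta/14,\qquad\|(1+z)^{-1}(1-\psi)\|\ge\theta/2.\tag{8}$$

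As ψ ranges over $\mathcal P_{n,k}$, these norms depend on π through finitely many integrals of bounded functions. By Lemma 2.2, (8) also holds for a finitely supported probability measure $\pi'$ on $i\mathbb R\setminus\{0\}$. Take $D=6(n+k+1)\dim X$.

*Reduction to Polynomials.* Fix the random choices of the procedure, and draw $U$ from Haar measure. We expose $U$ on a growing subspace $V$. Given the history, $U$ is uniform among the orthogonal maps with the exposed restriction. This property is preserved by each of two operations, applied to vectors determined by the history.

(a) *Expose $Ux$.* If $x\notin V$, its normalized component in $V^\perp$ is sent to a uniform unit vector of $(UV)^\perp$. We generate this vector by projecting and normalizing a fresh standard Gaussian vector $\gamma\in H$. Thus $UV$ grows to $UV+\mathbb R\gamma$.

(b) *Expose $U^{-1}v$.* Then $UV$ grows to $UV+\mathbb Rv$.

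We begin with (b) for $v=\Phi\otimes\mathbf e$. A query at $x$ is answered by (a), followed by (b) for $v=\tau Ux$ or $v=GUx$. Finally, we apply (a) to $\hat x$.

Draw the $n+k+1$ Gaussian vectors in advance. Regard each as a matrix with $\dim X$ rows in $\mathbb R^D$, and let $W$ be the span of all their rows. The space $X\otimes W$ is invariant under multiplication by functions. Induction over the queries therefore gives

$$U\hat x\in\mathcal P_{n,k}\otimes\mathbf e+X\otimes W.$$

The subspace $W$ is uniformly distributed and has dimension $D/6$. By the Markov inequality, $\operatorname{dist}(\mathbf e,W)\ge1/2$ with probability at least $3/4$. On this event, projection onto $X\otimes W^\perp$ and (8) yield (7). Averaging gives the required $U$. □

## 3. Lower Bounds

We make no attempt to optimize the absolute constants.

**Theorem 3.1.** Consider one of the classes (I)–(III), and assume that $m\ge10^9$. Every $(n,k)$-method that solves the class satisfies

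$$n\ge cN,\qquad k+2^{-cm}n\ge c\,mN.\tag{9}$$

This remains true if the class is restricted to affine $T$, $A$, and η.

**Proof.** Take $x_0=0$, and in class (I) take $R=1$. Set

$$q=\lfloor2m/10^9\rfloor\ge2,\qquad t=\frac{\lambda}{6\cdot10^4\,q\alpha},\qquad\Gamma=\frac\lambda6G_U,$$

using either pair. Then $m/10^9\le q\le m/(5\cdot10^8)$. By Lemma 2.1(i),

$$\|\Gamma\|<\lambda,\qquad\langle\Gamma v,v\rangle\ge\frac\lambda{600q}\|v\|^2.\tag{10}$$

In particular, $\Gamma(x-y)$ satisfies (2). By Lemma 2.1(iii), for $v\ne0$ and $0\le\nu\le1/2$,

$$\langle t(\nu+\tau_U)v,\Gamma v\rangle>\alpha\|t(\nu+\tau_U)v\|^2+\frac{\lambda t\nu}6\|(1+z)^{-1}Uv\|^2.\tag{11}$$

In each case below, one evaluation of the maps or of the kernel is simulated by one query of the corresponding type in Lemma 2.3. Since $2/3+3/4>1$, there is a $U$ for which success and (7) occur together with positive probability.

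*Class (I).* Let

$$\eta(x,y)=\Gamma(x-y),\qquad\xi_1=6\xi/\lambda,\qquad\beta_1=\beta/14,\qquad\nu=\frac{\xi_1}{t+\beta_1}\le\frac{84}b<\frac12.$$

Define

$$T(x)=t\tau_Ux,\qquad F(x)=(t+\beta_1)(\nu+\tau_U)(x-x^*),\qquad A=T-F.$$

Inequality (11), used with 0 in place of ν, gives (3). The linear part of $-A$ is $\xi_1+\beta_1\tau_U$, whose norm is at most $\xi_1+\beta/2<\beta$. By Lemma 2.1,

$$\frac\lambda6\operatorname{Re}\big((\xi_1+\beta_1\tau)\bar G\big)\ge\xi(1-r)+\frac{\lambda\beta\,r}{16800q}>\xi.$$

Hence (4) holds. The first inequality of (7) gives $\theta\le2\varepsilon$. Also,

$$q/\nu=a/(3.6\cdot10^5)+qb/84\ge c(a+bm).$$

*Class (II).* Keep the same kernel, and put

$$T(x)=t(\nu+\tau_U)(x-x^*),\qquad\nu=\frac{84\varepsilon}{tR}=\frac{5.04\cdot10^6\,q}{Q}.$$

Since $Q\ge m$, we have $\nu<1/2$, and (3) follows from (11). The second inequality of (7) gives $\varepsilon\ge3\varepsilon\theta$. Thus $\theta\le1/3$, while $q/\nu\ge cQ$.

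*Class (III).* Take $\nu=1/2$ and $t_1=(\lambda t/12\alpha)^{1/2}$. On $H\times H$, define

$$\eta\big((x,x'),(y,y')\big)=\big(\Gamma(x-y),0\big),$$

$$T(x,x')=\big(t(\nu+\tau_U)(x-x^*),\ t_1(1+z)^{-1}U(x-x^*)\big).$$

Then (2) holds with $\delta=0$, (3) follows from (11), and $T(x^*,0)=0$. The second component of $T$ can be computed from $Ux$, because $Ux^*=R(1\otimes\mathbf e)$. We have

$$t_1R=\varepsilon Q/(7.2\cdot10^5q)^{1/2}\ge12\varepsilon.$$

Hence the third inequality of (7) gives $\theta\le1/3$, while $q/\nu\ge cQ^2$.

*Conclusion.* In all three cases, $(q/\nu)\log(1/\theta)\ge cN$, so that

$$q[(n+2)\sigma(\tau)+k\sigma(G)]\ge cN.$$

By (5), the two pairs give, respectively,

$$n+2\ge cN,\qquad k+2^{-q}(n+2)\ge c\,qN.$$

It remains to see that $n\ge1$, for then $n+2\le3n$. Take $\eta(x,y)=\lambda(x-y)$ and a vector $v$ of norm $R$. In class (I), let $T=0$ and $A(x)=-\beta(x\pm v)$. In the other classes, let $T(x)=(\lambda/\alpha)(x\pm v)$. No output meets the goal for both signs, and a method with $n=0$ cannot distinguish them. □

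**Remark 3.1.** These kernels satisfy all of the conditions (i)(a)–(d) in Theorems 3.1–3.2 of Ref. 1. For classes (I) and (II), the remaining hypotheses of those theorems can be met as well. Normalize $\lambda=1$, and work in $H\times H$ with $K=\{(x,0):\|x\|\le2R\}$. Use the maps $(0,T)$ and $(0,A)$, the kernel $(x-y,\Gamma(x-y))$, and the function $h=\|\cdot\|^2/2$. The kernel has Lipschitz constant at most $\sqrt2$, $h$ is η-strongly convex, and the solution is unchanged. The bounds (9), with the original $m$ and $N$, persist for methods that only evaluate $T$, $A$, and η. They are not claimed for methods that receive the solutions of these constrained auxiliary problems for free, since those solutions apply the adjoint of Γ.

Once nonlinear data are allowed, derivatives and their adjoints do not help a deterministic method.

**Corollary 3.1.** In classes (I) and (II), with $m\ge10^9$, the bounds (9) hold for deterministic methods on $C^\infty$ problems, even if each evaluation also returns the derivatives of all orders of the evaluated maps.

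**Proof.** Call a triple $(\Gamma,T',A')$ of linear maps *admissible* if it satisfies the inequalities in (2)–(4) strictly for $x\ne y$. In class (II), we omit $A'$ and (4). In finite dimensions, admissibility is an open condition. The linear parts of the hard problems above are admissible.

Join such a triple $L_1$ to

$$L_0=\big(\lambda I/2,\ \lambda I/(4\alpha),\ -\beta I/2\big)$$

as follows. First move $(T',A')$ linearly to $(\Gamma/(2\alpha),-\beta I/2)$. Then move Γ linearly to $\lambda I/2$, keeping $T'=\Gamma/(2\alpha)$. By convexity, (10), and $b>1200q$, all these triples are admissible. Parametrize the path smoothly as $L_s$, $0\le s\le1$.

Run the method on a hard affine problem. Report the true values, but report the first derivatives prescribed by $L_0$ and zero higher derivatives. Let Σ be the finite set consisting of all arguments queried, the output, and $x^*$. Choose disjoint balls centered at the points of Σ. In the ball around $y\in\Sigma$, replace $(g,T,A)$ by

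$$x\mapsto(g,T,A)(y)+L_{s(\|x-y\|)}(x-y).$$

Here $s(\varrho)$ is smooth, equals 0 near $\varrho=0$, and equals 1 near the boundary of the ball. By letting $s$ vary slowly with $\log\varrho$, we make $\sup|\varrho s'(\varrho)|$ so small that all Jacobian triples are admissible.

The modified problem belongs to the class. Indeed, (2) and the Lipschitz bound in (4) follow by integration, and $g$ is a diffeomorphism. Given $x,y$, let $x(\cdot)$ be the curve on $[0,1]$ that $g$ maps affinely onto the segment from $g(y)$ to $g(x)$. Then $Dg\,\dot x=\eta(x,y)$, and

$$\langle T(x)-T(y),\eta(x,y)\rangle\ge\alpha\int_0^1\|DT\,\dot x\|^2\ge\alpha\|T(x)-T(y)\|^2.$$

The first inequality of (4) follows in the same way.

The modified problem agrees with all reported answers, and has the same $x^*$ and the same value $T(\hat x)$. Hence the method succeeds on the affine problem using its values alone, and the proof of Theorem 3.1 applies. □

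## 4. Iterative Schemes

We first describe a scheme for an ℓ-Lipschitz map $M:H\to H$ that can be evaluated only near the points we choose. At every moment, we hold a pair $(u,M(u))$. A *call* with target $v$ replaces it by a pair $(u',M(u'))$ such that

$$\|u'-v\|\le\|u-v\|/16.\tag{12}$$

An exact evaluation at $v$ is a special case. Let $\rho=1/(17\ell)$ and $v_0=u_0$. The scheme is

$$\text{obtain }u_{i+1}\text{ by a call with target }v_i-\rho M(u_i),\qquad v_{i+1}=v_i-\rho M(u_{i+1}).\tag{13}$$

Fix any $u^*\in H$, put $v_{-1}=u_0+\rho M(u_0)$, and let

$$e_i=\|u_i-v_i\|,\quad d_i=\|u_i-v_{i-1}\|,\quad S_i=e_i^2+d_i^2,\quad E_i=\|v_i-u^*\|^2+S_i/2.$$

Note that $\|u_i-u^*\|^2\le3E_i$.

**Lemma 4.1.**

(i) The scheme (13) satisfies

$$\|v_{i+1}-u^*\|^2+S_{i+1}+2e_{i+1}^2+2\rho\langle M(u_{i+1}),u_{i+1}-u^*\rangle\le E_i.\tag{14}$$

(ii) If $M$ is μ-strongly monotone and $M(u^*)=0$, then

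$$\|u_i-u^*\|^2\le6(1+\rho\mu)^{-i}\|u_0-u^*\|^2.$$

(iii) If $M$ is monotone and has a zero within distance $R$ of $u_0$, then for every integer $J\ge1$ a point $u$ with $\|M(u)\|\le10\cdot2^{-J}\ell R$ can be found with at most $C2^J$ calls.

**Proof.** (i) The target in (13) is $2v_i-v_{i-1}$. Its distance Δ from $u_i$ is at most $2e_i+d_i\le\sqrt{5S_i}$. By (12), $u_{i+1}$ lies within $\Delta/16$ of the target. So does $v_{i+1}$, because

$$\rho\|M(u_{i+1})-M(u_i)\|\le\rho\ell(17\Delta/16)=\Delta/16.$$

Hence $e_{i+1}\le\Delta/8$ and $4e_{i+1}^2\le S_i/2$. Now (14) follows from the identity

$$\|v_{i+1}-u^*\|^2+d_{i+1}^2+2\rho\langle M(u_{i+1}),u_{i+1}-u^*\rangle=\|v_i-u^*\|^2+e_{i+1}^2.$$

(ii) Since $\rho\mu\le1$,

$$2e_{i+1}^2+2\rho\mu\|u_{i+1}-u^*\|^2\ge\rho\mu\|v_{i+1}-u^*\|^2.$$

Thus (14) gives $(1+\rho\mu)E_{i+1}\le E_i$. Moreover, $E_0\le2\|u_0-u^*\|^2$.

(iii) Let $M_0=M$ and $w_0=u_0$, and let $y_0$ be the given zero. For $1\le j\le J$, put

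$$M_j(u)=M_{j-1}(u)+2^{j-J}\ell\,(u-w_{j-1}).$$

This map is $3\ell$-Lipschitz and $2^{j-J}\ell$-strongly monotone; let $y_j$ be its zero. By (ii), $C2^{J-j}$ calls starting from $w_{j-1}$ give a point $w_j$ with $\|w_j-y_j\|\le\|w_{j-1}-y_j\|/4$.

Monotonicity of $M_{j-1}$ gives $\langle w_{j-1}-y_j,y_j-y_{j-1}\rangle\ge0$, and so $\|w_{j-1}-y_j\|\le\|w_{j-1}-y_{j-1}\|$. By induction and the triangle inequality,

$$\|w_j-y_j\|\le4^{-j}R,\qquad\|w_j-w_{j-1}\|\le5\cdot4^{-j}R,\qquad\|w_J-w_{j-1}\|\le7\cdot4^{-j}R.$$

Therefore,

$$\|M(w_J)\|\le3\ell\,4^{-J}R+7\ell R\sum_{j=1}^J2^{j-J}4^{-j}\le10\cdot2^{-J}\ell R.$$

The numbers of calls sum to at most $C2^J$. □

**Theorem 4.1.** For each of the classes (I)–(III) with $m\ge2$, there is a deterministic method that meets the goal in every real Hilbert space with

$$n\le CN,\qquad k\le C\,mN.$$

**Proof.** *The Auxiliary Problem.* Let $\tilde g$ be monotone and Λ-Lipschitz, and bijective with a $(\tilde m/\Lambda)$-Lipschitz inverse, where $\tilde m\ge1$. Suppose that we hold $x$ and $u=\tilde g(x)$. The map $\tilde g-v$ has a zero within distance $(\tilde m/\Lambda)\|u-v\|$ of $x$. Apply Lemma 4.1(iii) to this map, with exact evaluations and the least $J$ such that $2^J\ge160\tilde m$. After $C\tilde m$ evaluations of $\tilde g$, we obtain $x'$ such that $u'=\tilde g(x')$ satisfies (12).

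*Classes (I) and (II).* By (2), $\|g(x)-g(y)\|\ge\delta\|x-y\|$. In class (I), (4) also gives $\|g(x)-g(y)\|\ge(\xi/\beta)\|x-y\|$. Thus $g^{-1}$ is $(m/\lambda)$-Lipschitz in both classes. A call for $M=F\circ g^{-1}$ therefore costs $Cm$ evaluations of η and one evaluation of $(T,A)$.

In class (I), $M$ is strongly monotone and Lipschitz continuous with

$$\mu=\xi/\lambda^2,\qquad\ell=1/\alpha+\beta m/\lambda,\qquad\ell/\mu=a+bm.$$

It suffices to reduce $\|u-g(x^*)\|$ by the factor $\varepsilon/m$, which is at least $\varepsilon^2$. By Lemma 4.1(ii), this takes at most $CN$ calls.

In class (II), $M$ is monotone and $(1/\alpha)$-Lipschitz, and has a zero within distance $\lambda R$ of $g(x_0)$. By Lemma 4.1(iii), $CQ$ calls suffice.

*Class (III).* After translation and scaling, $x_0=0$, $\alpha=\lambda=R=1$, and $\varepsilon=1/Q$. Put

$$p=\varepsilon^2/16,\qquad\tilde g(x)=g(x)+px,\qquad M(\tilde g(x))=T(x)+px.$$

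Since $g$ is monotone, $\tilde g$ is bijective and

$$\|\tilde g(x)-\tilde g(y)\|^2\ge\|g(x)-g(y)\|^2+p^2\|x-y\|^2.$$

Hence $M$ is 2-Lipschitz. A call costs $C/p$ evaluations of η and one evaluation of $T$.

Let $x^*$ be a zero of $T$ with $\|x^*\|\le1$, and let $u^*=\tilde g(x^*)$. For $u=\tilde g(x)$ and $y=p(x-x^*)$, conditions (2) and (3) give

$$\begin{aligned}\langle M(u),u-u^*\rangle&=\langle T(x)+y,\ \eta(x,x^*)+y\rangle+p\langle x^*,u-u^*\rangle\\&\ge\|T(x)\|^2+\langle T(x),y\rangle+\|y\|^2-p\|u-u^*\|\\&\ge\|T(x)\|^2/2-p\|u-u^*\|.\end{aligned}$$

Run (13), writing $u_i=\tilde g(x_i)$, and stop as soon as $\|T(x_i)\|\le\varepsilon$. We have $E_0\le5$ and $2\|u_i-u^*\|\le3+E_i$. As long as $\|T(x_{i+1})\|>\varepsilon$, (14) yields

$$E_{i+1}\le E_i-16\rho p+\rho p(3+E_{i+1}),$$

that is,

$$13-E_i\le(1-\rho p)(13-E_{i+1}).$$

After $i$ unsuccessful calls, therefore, $8\le13(1-\rho p)^i$. Hence $i\le1/(\rho p)\le CQ^2$. □

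Theorems 3.1 and 4.1 show that, for $m\ge10^9$, the least possible value of $n+k$ is of order $mN$. We record two cases.

**Corollary 4.1.** In class (I), let $\kappa\ge b\ge10^9$ and $\varepsilon\le1/b$. The optimal total number of evaluations is

$$\Theta\left(\frac{\lambda\beta}{\xi}\cdot\frac{\lambda^2(\xi+\alpha\beta^2)}{\alpha\xi^2}\cdot\log\frac1\varepsilon\right).$$

If $a\le b^2$, this is $\Theta(b^3\log(1/\varepsilon))$.

The middle factor equals $a+b^2$. Up to normalization, it is the reciprocal of the stepsize bound in Theorem 3.2 of Ref. 1.

**Corollary 4.2.** Let $T$ be η-cocoercive, with a zero within distance $R$ of $x_0$, and let η satisfy (2). The optimal total number of evaluations for reaching $\|T(\hat x)\|\le\varepsilon$ is

$$\Theta\left(\frac{\lambda^2R}{\delta\alpha\varepsilon}\right)\quad\text{if }Q\ge\kappa\ge10^9,\qquad\qquad\Theta\left(\Big(\frac{\lambda R}{\alpha\varepsilon}\Big)^4\right)\quad\text{if }\delta=0\text{ and }Q^2\ge10^9.$$

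For $\delta>0$ and $\kappa>Q$, our results do not determine the optimal order.
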